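\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbW}{\mathbb W}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Computational Hardness of Inverse Mean Field Games with Terminal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case cost of recovering the obstacle function of a mean field game from the time derivative of the value function at the final time. The game has a quadratic Hamiltonian and an increasing local interaction cost, on a torus of fixed dimension $d\ge2$. The diffusion coefficient and the horizon are part of the input. Policy iteration is known to solve this inverse problem when the horizon is short relative to the data. We show that without this restriction the problem is intractable. For a saturating quadratic interaction cost, whose saturation density is part of the input, the forward map is computable in polynomial time and the inverse problem always has a solution, but finding an approximate solution is PPAD-complete. For the cost $F(m)=m^2$, fitting the data under a prescribed bound on the obstacle is NP-hard. It remains hard, unless $\mathrm{NP}=\mathrm{RP}$, when the data and the bound determine the obstacle up to a small error. The hard instances are smooth, and their frequencies, amplitudes and inverse tolerances are polynomially bounded.
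\end{abstract}

\section{Introduction}

A mean field game (MFG) describes the equilibrium of a continuum of small agents by a backward Hamilton--Jacobi--Bellman (HJB) equation coupled to a forward Fokker--Planck equation \cite{LL}. If the interaction cost is local and increases with the density, the equilibrium is unique and minimizes a convex functional. To use the model, one needs the obstacle function $b(x)$, which is the cost per unit time of being at $x$. Inferring $b$ from an observed equilibrium is an inverse MFG problem.

Ren, Soedjak and Tong \cite{RST} set the goal of an efficient algorithm that provably finds some solution of this problem, whether or not it is unique. They adapted the policy iteration of \cite{CCG}. They proved linear convergence for a quadratic Hamiltonian and the measurement $\partial_tu(x,T)$ of the value function $u$, provided the horizon $T$ is below a threshold that depends on the data. They asked for a theory beyond that threshold. The forward problem is convex and the measurement contains $b$ without any smoothing, so one might expect a better iteration to remove the restriction.

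In this paper, we show that in dimension $d\ge2$ no algorithm can do so in polynomial time, unless standard complexity conjectures fail. The reason is a feedback created by the measurement. The data fix the sum of $b$ and the terminal interaction cost. Since $b$ does not depend on time, agents who \emph{finish} at a place change the inferred cost for agents who \emph{pass} through it earlier. We arrange the trajectories so that this feedback simulates an arbitrary circuit with cycles.

The main \emph{contributions} are the following. They all concern a quadratic Hamiltonian, the data $\partial_tu(x,T)$ and a fixed $d\ge2$, with the diffusion coefficient and the horizon part of the input.
(1) We construct smooth inverse problems whose bounded approximate solutions encode the states of a given threshold network (Theorem~\ref{thm:sim}).
(2) For bounded costs such as $F(m)=m^2/(\mu^2+m^2)$, with $\mu$ part of the input, we prove that the forward map is computable in polynomial time, while finding \emph{any} obstacle that fits the data uniformly is PPAD-complete (Theorem~\ref{thm:ppad}). The inverse problem is thus as hard as finding a Nash equilibrium of a general finite game.
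(3) For $F(m)=m^2$, the cost used in the experiments of \cite{RST}, we prove that fitting the data under an a priori bound on $b$ is NP-hard, even in the least-squares sense. Unless $\mathrm{NP}=\mathrm{RP}$, reconstruction stays intractable when all uniform fits obeying the bound are close to each other (Theorem~\ref{thm:np}).

\section{Preliminaries}

\subsection{The game and its inverse problem}

On $\bbT^d=\bbR^d/\bbZ^d$ we consider
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{ll}
-\partial_tu-\eps\Delta u+\frac12|\nabla u|^2=b(x)+F(m)&\text{in }\bbT^d\times[0,T],\\
\partial_tm-\eps\Delta m-\operatorname{div}(m\nabla u)=0&\text{in }\bbT^d\times[0,T],\\
u(\cdot,T)=u_T,\quad m(\cdot,0)=m_0&\text{in }\bbT^d,
\end{array}\right.
\end{equation}
with smooth $u_T$ and a smooth positive probability density $m_0$. We write $F(m)=f(m/\mu)$, where $\mu>0$ is a density scale. Throughout, $f$ is a fixed function such that
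\begin{equation}\label{eq:f}
\begin{gathered}
f:[0,\infty)\to[0,\infty)\text{ is strictly increasing and locally Lipschitz},\\
f(z)\le Cz^\alpha\text{ for some }C>0,\ \alpha>1.
\end{gathered}
\end{equation}
The main examples are $z^2$ and $z^2/(1+z^2)$.

For continuous $b$, a solution is a pair $(u,m)$ in the parabolic Sobolev space $W^{2,1}_r$ for every finite $r$. The measurement $\cG(b)=\partial_tu(\cdot,T)$ is defined by evaluating the HJB equation at $t=T$. As observed in \cite{RST}, the residual for data $g$ is then
\begin{equation}\label{eq:res}
\cG(b)-g=h-b-F(m(\cdot,T)),\qquad h:=-\eps\Delta u_T+\tfrac12|\nabla u_T|^2-g.
\end{equation}
A continuous $b$ is a \emph{$\delta$-fit} if \eqref{eq:mfg} has a solution and $\|\cG(b)-g\|_\infty\le\delta$. It is a \emph{least-squares $\delta$-fit} if this holds with the $L^2$ norm, and an \emph{exact solution} if $\cG(b)=g$.

Earlier work on inverse MFGs concerns identifiability from many measurements, as in \cite{LMZ}, and numerical methods, as in \cite{DLOY,YLZ,YYZ,ZTX}. We know of no complexity lower bound for these inverse problems. Computing an \emph{equilibrium} of a general finite-state MFG is PPAD-complete \cite{YGH}, but that result relies on the absence of monotonicity. Simulating gates by the choices of players goes back to work on Nash equilibria \cite{DGP}, and the NP-hardness of constrained equilibria to \cite{GZ}. Our networks are close to the threshold games of \cite{PP}. What is new here is their realization by the inverse problem for the monotone system \eqref{eq:mfg}.

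\subsection{Equilibria as laws of paths}\label{sec:paths}

We use the Hopf--Cole transform and its entropic interpretation \cite{Gue,BCDN}. Put $s=t/T$ and
\[
\sigma^2=2\eps T,\qquad \Lambda=T/(2\eps).
\]
From now on densities are functions of $s\in[0,1]$. For a continuous potential $V(x,s)$, let $\phi$ and $\psi$ solve
\[
\begin{aligned}
\partial_s\phi+\tfrac{\sigma^2}2\Delta\phi&=\Lambda V\phi,&\quad \phi(\cdot,1)&=e^{-u_T/2\eps},\\
\partial_s\psi-\tfrac{\sigma^2}2\Delta\psi&=-\Lambda V\psi,&\psi(\cdot,0)&=m_0/\phi(\cdot,0),
\end{aligned}
\]
and set $m^V=\phi\psi$. Then \eqref{eq:mfg} is equivalent to $m=m^{b+F(m)}$, with $u=-2\eps\log\phi$. By linear parabolic estimates, $V\mapsto m^V$ is continuous for the uniform norm and maps bounded sets to precompact sets.

Let $\bbW_a$ be the law of Brownian motion with variance $\sigma^2$ per unit time, started at $a$, and let $\bbW=\int\bbW_a\,da$. By the Feynman--Kac formula, $m^V(\cdot,s)$ is the density of $X_s$ under
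\begin{equation}\label{eq:Q}
d\bbQ^V=\frac{m_0(X_0)}{\phi(X_0,0)}\exp\Big(-\Lambda\int_0^1V(X_s,s)\,ds-\frac{u_T(X_1)}{2\eps}\Big)\,d\bbW .
\end{equation}
All these laws have the same initial marginal. Their relative entropies therefore satisfy
\begin{equation}\label{eq:KL}
\KL(\bbQ^V|\bbQ^{V'})+\KL(\bbQ^{V'}|\bbQ^V)=-\Lambda\iint(V-V')(m^V-m^{V'})\,dx\,ds.
\end{equation}
This is the Lasry--Lions identity. Since $F$ is increasing, it shows that \eqref{eq:mfg} has at most one solution.

If $f$ is bounded, Schauder's theorem applies to the maps $W\mapsto F(m^{b+W})$ and $W\mapsto F(m^{h-W(\cdot,1)+W})$ on $\{0\le W\le\sup f\}$. The first gives a solution of \eqref{eq:mfg} for every $b$. The second gives an exact solution $b=h-W(\cdot,1)$ for every continuous $g$.

\subsection{The computational model}\label{sec:model}

The dimension $d$ and the function $f$ are fixed. An \emph{instance of size $N$} consists of positive rationals $\eps,T,\mu,\delta$ and real trigonometric polynomials $u_T,v_0,g$ with rational coefficients. All degrees, numerators and denominators are at most $N$ in absolute value. The initial density is $m_0=e^{-v_0}/\int e^{-v_0}$.

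Polynomial time means time $N^{O(1)}$, so an algorithm can afford grids that resolve every scale in the data. To \emph{tabulate} a function to accuracy $c$ is to list rationals within $c$ of its values on the grid $N^{-1}\bbZ^d/\bbZ^d$.

PPAD is the class of search problems introduced in \cite{Pap}, for which Nash equilibrium is complete \cite{DGP}. We use three known results.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{C1} \emph{Pure-Circuit} is PPAD-complete \cite{DFHM}. One is given variables, each the output of exactly one gate, and must assign them values in $\{0,1,\bot\}$. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.
\item\label{C2} Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable \cite{Tov}. If a polynomial-time algorithm solves all such formulas that have exactly one solution, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}. (To bring a formula into this form, introduce a variable for each gate, and then link separate copies of each variable by a cycle of implications. This preserves the number of solutions.)
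\item\label{C3} Consider self-maps of a cube, with polynomial dimension and Lipschitz constant, that can be evaluated to any inverse-polynomial accuracy in polynomial time. Finding a point that moves by at most a prescribed inverse polynomial is in PPAD, by reduction to Sperner's lemma \cite{Pap,EY}.
\end{enumerate}

\section{Encoding networks in inverse MFG problems}

\subsection{Threshold networks}

Rescaling $\mu$, we may assume $f(8)<1$. Let $C_f$ be the Lipschitz constant of $f$ on $[0,8]$, and fix a rational $\lambda>0$ with $8\lambda<f(1)$. Fix also $R\ge1$, an integer $A\ge1$, and then a perfect square $G$ so large that
\begin{equation}\label{eq:G}
\eta:=4C_fe^{-G\lambda}\le\frac1{8G}\le\frac\lambda2,\qquad (A+3)e^{-G\lambda}\le\frac12 .
\end{equation}

A \emph{network} is a directed graph on $\{1,\dots,n\}$ with in-degrees at most $3$ and out-degrees at most $4$. Each edge $e$ has a threshold $\vartheta_e$, equal to $3\lambda$ (a \emph{low} edge) or $5\lambda$ (a \emph{high} edge). Some nodes without outgoing edges may be marked as \emph{alarms}. For $y\in\bbR^n$ put
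\[
Z_i(y)=1+\sum_{e=(j\to i)}\exp\big(G(y_j-\vartheta_e)\big).
\]
A \emph{state} is a vector $y\in[0,f(1)]^n$ with $|y_i-f(1/Z_i(y))|\le\eta/4$ for all $i$.

An edge $e=(j\to i)$ is \emph{active} if $y_j\ge\vartheta_e+\lambda$ and \emph{silent} if $y_j\le\vartheta_e-\lambda$. One active edge into $i$ gives $1/Z_i\le e^{-G\lambda}$. If all edges into $i$ are silent, then $1/Z_i\ge1-3e^{-G\lambda}$. Hence, in every state,
\begin{equation}\label{eq:logic}
\begin{aligned}
\text{some edge into $i$ is active}&\ \Longrightarrow\ y_i\le\eta,\\
\text{all edges into $i$ are silent}&\ \Longrightarrow\ y_i\ge f(1)-\eta .
\end{aligned}
\end{equation}
A \emph{Boolean solution} is a vector $y^*\in\{0,f(1)\}^n$ that vanishes at all alarms, and such that $y_i^*=f(1)$ exactly when $y^*_j=0$ for all edges $j\to i$.

\subsection{The construction}\label{sec:constr}

Each node becomes a population of agents, which a linear obstacle sends along parabolic arcs. The agents rise through a thin horizontal band and fall back into it, each population into its own row. There they choose between two kinds of targets, called \emph{sites} and \emph{exits}. The arc to an exit runs lengthwise through a site of another population. If that site is crowded at the final time, the inferred obstacle is low there and the exit becomes attractive. Finally, all targets are cut into thin stripes. This makes terminal crowding much stronger than crowding along the way.

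\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Scales.} Fix an even $K\ge40d$ with $(\alpha-1)K>4+17d\alpha$ and $K>4+2\alpha$. Set
\begin{gather*}
\ell=n^{-4}/8,\quad w=n^{-5},\quad\sigma=n^{-8},\quad r_0=n^{-17},\quad\nu=n^{-K},\\
\tau=\nu^2,\quad p=\tau^2,\quad r_1=\nu p/n,\quad \delta=1/U=\tau^{3d+4},\\
\Lambda=\frac{G}{2\ell\nu},\qquad I=2\ell\nu(2w)^{d-1},\qquad\mu=\frac1{4nI}.
\end{gather*}
Then $T=\sigma\sqrt\Lambda$ and $\eps=\sigma/(2\sqrt\Lambda)$ are rational, and $T\to\infty$ as $n\to\infty$.

We work on $\bbR^d/80\bbZ^d$, identified with $[-40,40]^d$. Replacing $(u,m)$ by $(u/80,80^dm)(80x,80t)$ returns to $\bbT^d$. This changes $\eps,T,\mu$ by constant factors and preserves the values of $b$ and $\cG(b)$.

\item \emph{Sources and targets.} Let $z_i=in^{-4}$, and let $B_i$ be the ball of radius $r_0$ about $(z_i-1)e_2$. Each node owns four sites, and each of its outgoing edges is carried by a different one of them. The $4n$ sites receive distinct slopes $\xi$ from $\{4+j/(4n):1\le j\le4n\}$. Define
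\[
\Pi(\xi,\ell)=\{x:\ |x_2|\le\ell,\ |x_1-\xi x_2|\le w,\ |x_3|,\dots,|x_d|\le w\}.
\]
If a site of slope $\xi$ carries the edge $j\to i$, we place it, and an exit owned by $i$, at
\[
\begin{aligned}
\text{site: }&\ \xi(\tfrac12+z_j-z_i)e_1+z_je_2+\Pi(\xi,\ell),\\
\text{exit: }&\ \xi e_1+z_ie_2+\Pi(\xi,\ell).
\end{aligned}
\]
We index the targets by $k$, and write $\Pi_k$ for the target and $i(k)$ for its owner. Put $A_k=A$ for the sites of alarms and $A_k=1$ otherwise. A site $k$ that carries no edge is placed at $\frac\xi2e_1+z_{i(k)}e_2+\Pi(\xi,\ell/A_k)$.

Each target lies within $O(n^{-3})$ of its own point $\frac\xi2e_1$ or $\xi e_1$. These points are $1/(8n)$-separated and have first coordinate in $(2,5]$.

\item \emph{Stripes.} Let $\Sigma=\{\dist(x_1,p\bbZ)\le\nu p/2\}$, and call $\Omega_k=\Pi_k\cap\Sigma$ the \emph{core} of target $k$. A superscript $+$ denotes the closed $r_1$-neighborhood of a set, and $\Omega^+=\bigcup_k\Omega_k^+$. The sets $\Sigma$ and $\Sigma^+$ have volume fractions $\nu$ and $\nu^+=\nu(1+2/n)$. Both $\Omega_k$ and $\Omega_k^+$ have volume $(1+o(1))I/A_k$.

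\item \emph{Data.} Put $\omega_k(y)=1/4$ if $k$ is a site, and $\omega_k(y)=e^{G(y_j-\vartheta_e)}$ if $k$ is the exit of $e=(j\to i)$. Thus $Z_i=\sum_{i(k)=i}\omega_k$. Define
\[
\begin{aligned}
q_k(x)&=\sigma^{-2}\big(x_2-\tfrac12|x-z_{i(k)}e_2|^2\big)-\log\big(A_k\omega_k(0)\big),\\
\cU&=\min\Big\{U,\ \min_k\big[q_k+2U\dist(\cdot,\Omega_k)/r_1\big]\Big\},\\
\cV&=U\min\big\{1,\ \dist(\cdot,\textstyle\bigcup_iB_i)/r_1\big\},\qquad h_0(x)=T^{-2}\chi(x_2).
\end{aligned}
\]
Here $\chi$ is the $80$-periodic triangle wave with $\chi(z)=-4z$ for $|z|\le20$. The term $q_k$ cancels a transition kernel, as in the construction of Schr\"odinger bridges \cite{Leo}. Choose rational trigonometric polynomials $u_T,v_0$, and then $g$, such that
\begin{equation}\label{eq:approx}
\|u_T/2\eps-\cU\|_\infty\le1/n,\qquad\|v_0-\cV\|_\infty\le1/n,\qquad\|h-h_0\|_\infty\le\delta .
\end{equation}
\end{enumerate}

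The functions $\cU,\cV,h_0$ have sizes and Lipschitz constants $n^{O(1)}$, and they can be evaluated in polynomial time. So \eqref{eq:approx} is achieved by Fej\'er means of polynomial degree, with coefficients computed by Riemann sums and rounded. We obtain, in polynomial time, an instance of size $N=n^{O(1)}$. We take $N$ large enough that every core contains a grid point.

\section{Complexity of inverse MFG problems}

\subsection{Notations}

We may add isolated nodes to a network, so $n$ is always assumed large. The constants $C,c>0$ and the terms $o(1)$, taken as $n\to\infty$, depend only on $d,f,R,A,G$. We have $\cU=U$ outside $\Omega^+$ and $\cU\ge-14\sigma^{-2}$ everywhere. Moreover,
\begin{equation}\label{eq:m0}
\int_{B_i^+}m_0=\frac{1+o(1)}n,\qquad m_0\le\frac{Ce^{-\cV}}{nr_0^d},\qquad \Lambda+\sigma^{-2}=o(1/\tau),\qquad\|h_0\|_\infty=o(1).
\end{equation}
The terminal density will be compared with the continuous function
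\[
\cM(y,y')=\sum_k\frac{4A_k\,\omega_k(y)}{Z_{i(k)}(y')}\,\rho_k,\qquad\rho_k=\exp\big(-2U\dist(\cdot,\Omega_k)/r_1\big).
\]
At earlier times we use the envelope $M(s)=\nu n^{17d}$ for $s\le1-\tau$, and $M(s)=n^2$ for $s>1-\tau$. By \eqref{eq:f} and the choice of $K$,
\begin{equation}\label{eq:small}
\Lambda\int_0^1f(M(s))\,ds\le Cn^4\big(\nu^{\alpha-1}n^{17d\alpha}+\nu n^{2\alpha}\big)=o(1).
\end{equation}
Continuous functions $\beta(x)$, $W(x,s)$ and a Borel set $E$ are called \emph{admissible} if
\[
|E|\le\tau^{3d},\qquad|\beta|\le R+1,\qquad|\beta|\le\tau\text{ outside }\Omega^+\cup E,\qquad0\le W(\cdot,s)\le f(M(s)).
\]

\subsection{Simulation theorem}

We first compute how the agents respond to a given potential.

\begin{lemma}\label{lem:resp}
Let $(\beta,W,E)$ be admissible, and let $m=m^V$ with $V=h_0-\beta+W$.
\begin{enumerate}[label=(\roman*)]
\item We have $m(\cdot,s)\le\mu M(s)$ for all $s$, and $m(\cdot,1)\le e^{-U/2}$ outside $\Omega^+$.
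\item There are $\pi_i\in[0,1]$ such that $m(\cdot,1)/\mu=A_k\pi_{i(k)}+o(1)$ on the core of every site $k$.
\item Let $y^\pm\in[-R-2,R+2]^n$. Suppose that $y_j^-\le\beta\le y_j^+$ on $\Omega_k\setminus E$ whenever the site $k$ carries an edge leaving $j$. Then, uniformly on the torus,
\[
\cM(y^-,y^+)-o(1)\le m(\cdot,1)/\mu\le\cM(y^+,y^-)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call a measure on paths \emph{negligible} if each of its one-time marginals has density $O(e^{-n^5})$. It suffices to prove the estimates almost everywhere, since $m$ and $\rho_k$ are continuous.

\emph{Step 1: Crude bounds.} The transition density at time $1$ is at least $e^{-C/\sigma^2}$, and $\cU\le C/\sigma^2$ on the cores. Hence $\phi(\cdot,0)\ge\exp(-C(\Lambda+\sigma^{-2}))$. By \eqref{eq:Q} and \eqref{eq:m0},
\[
d\bbQ^V/d\bbW\le\exp\big(1/\tau-\cV(X_0)-\cU(X_1)\big).
\]
Every marginal of $\bbW$ is Lebesgue measure. This proves the second claim in (i). It also shows that the paths starting outside $\bigcup_iB_i^+$ are negligible.

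\emph{Step 2: The Gaussian reference measure.} For $a\in B_i^+$ define
\[
\begin{aligned}
d\bbP_a&=\frac{(2\pi\sigma^2)^{d/2}}{I}\exp\Big(-\frac{3a_2+7/6}{\sigma^2}-\Lambda\int_0^1h_0(X_s)\,ds-\frac{u_T(X_1)}{2\eps}\Big)d\bbW_a,\\
Y&=\Lambda\int_0^1\big(\beta(X_s)-W(X_s,s)\big)\,ds,\qquad Z(a)=\int e^Yd\bbP_a .
\end{aligned}
\]
Given $X_0=a$, the law $\bbQ^V$ is $e^Y\bbP_a/Z(a)$. Since $|\chi|\le80$, we have $\bbP_a\le e^{100/\sigma^2}\bbW_a$.

In the box $[-20,20]^d$ we have $-\Lambda h_0=4x_2/\sigma^2$. For a Brownian bridge from $a$ to $x$ in $\bbR^d$, the integral $\int_0^1X_s\cdot e_2\,ds$ has mean $(a_2+x_2)/2$ and variance $\sigma^2/12$. Its covariance with $X_s\cdot e_2$ is $\sigma^2s(1-s)/2$. The linear weight therefore multiplies the mass of the bridge by $\exp(\sigma^{-2}(2a_2+2x_2+\frac23))$ and shifts its mean by $2s(1-s)e_2$.

So, on paths that stay in the box and end in $\Omega_k^+$, the measure $\bbP_a$ agrees with the following one. The endpoint $x$ has density
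\begin{equation}\label{eq:end}
(1+o(1))\frac{A_k\omega_k(0)}I\big(\rho_k(x)+O(e^{-U/2})\big)
\exp\Big(\frac{|x-z_{i(k)}e_2|^2-|x-a-e_2|^2}{2\sigma^2}\Big),
\end{equation}
and, with an independent standard Brownian bridge $\mathsf B$,
\begin{equation}\label{eq:arc}
X_s=\gamma(s)+\sigma\mathsf B_s,\qquad\gamma(s)=(1-s)a+sx+2s(1-s)e_2 .
\end{equation}
Recall that $a+e_2=z_ie_2+O(r_0)$ and $r_0/\sigma^2=1/n$. If $i(k)=i$, the exponential in \eqref{eq:end} is $1+o(1)$. If $i(k)\ne i$, then $|x_2-z_{i(k)}|\le n^{-4}/4$ and $|x_2-z_i|\ge3n^{-4}/4$, so it is at most $e^{-n^8/5}$.

\emph{Step 3: Discarding exceptional paths.} Call a path \emph{regular} if, for every interval $J\subset[0,1]$,
\begin{equation}\label{eq:reg}
\Big|\int_J(1_\Sigma(X_s)-\nu)\,ds\Big|\le\tau,\quad
\Big|\int_J(1_{\Sigma^+}(X_s)-\nu^+)\,ds\Big|\le\tau,\quad
\int_0^11_E(X_s)\,ds\le\tau .
\end{equation}
On regular paths $|Y|\le C\Lambda\nu+o(1)\le Cn^4$. A path from $a\in B_i^+$ is \emph{good} if it is regular, ends in some $\Omega_k^+$ with $i(k)=i$, and stays within $w/20$ of its arc $\gamma$. Good paths stay in the box.

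We claim that the other paths have mass $O(e^{-n^5})$ under each $e^Y\bbP_a$, and that they are negligible after integration against $m_0(a)\,da$. The same proof applies with $Y$ replaced by $0$. There are four cases.
\begin{itemize}
\item Paths ending outside $\Omega^+$ have weight at most $e^{1/\tau-U}$.
\item Irregular paths have weight at most $e^{1/\tau}$. By Lemma~\ref{lem:reg}, their $\bbW$-probability given any value of any $X_s$ is at most $e^{-2/\tau}$.
\item A regular path that leaves the box has weight at most $e^{101/\sigma^2}$, and one of its coordinates moves by at least $18$. This has probability at most $2de^{-162/\sigma^2}$. The bound persists given $X_s$, because $X_s$ is independent of the increments under $\bbW$.
\item The remaining paths are described by \eqref{eq:end} and \eqref{eq:arc}, and $e^Y\le e^{Cn^4}$ on them. Either the target belongs to another node, which costs a factor $e^{-n^8/5}$, or $\sup|\sigma\mathsf B|>w/20$, which has probability at most $Ce^{-cn^6}$. The other factors in the joint density of $(a,x)$ are polynomial in $n$. To bound the density of $X_s$, fix $\mathsf B$ and change variables in $a$ if $s\le\frac12$, and in $x$ otherwise. The Jacobian costs at most $2^d$.
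\end{itemize}

\emph{Step 4: The weight of a good path.} Let a good path end at $x\in\Omega_k^+$, and let $\xi$ be the slope of that target. Up to errors $O(r_0)$,
\[
\gamma_1(s)=sx_1,\qquad\gamma_2(s)=z_i+(1-s)(2s-1)+s(x_2-z_i).
\]
The path can therefore meet $\Omega^+$ only when $s$ is within $O(n^{-3})$ of $1$ or of $\frac12$.

Near $s=1$ it can meet only $\Omega_k^+$. There $\gamma_1-\xi\gamma_2$ has derivative $x_1+\xi+o(1)\ge1$, so all visits occur in a time interval of length $O(w)$. By \eqref{eq:reg}, they contribute $O(\Lambda(\nu w+\tau))=o(1)$ to $Y$. The contributions of $E$, of the complement of $\Omega^+\cup E$, and of $W$ are also $o(1)$, by \eqref{eq:reg}, \eqref{eq:m0} and \eqref{eq:small}.

Near $s=\frac12$ the path is within $O(n^{-3})$ of $\frac{x_1}2e_1$. If $k$ is a site, then $x_1/2<3/2$ and no target is nearby. Hence
\begin{equation}\label{eq:Ysite}
Y=o(1)\quad\text{on good paths that end at a site.}
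\end{equation}

Now let $k$ be the exit of an edge $j\to i$. The only target nearby is the site $k'$ that carries this edge. Write $x=\xi e_1+z_ie_2+\zeta$ and $s=\frac12+t$. The lateral coordinate of $\gamma$ relative to $\Pi_{k'}$ is
\[
\gamma_1-\xi(\tfrac12+\gamma_2-z_i)=s(\zeta_1-\xi\zeta_2)+2\xi t^2+O(r_0).
\]
Since $t^2=O(n^{-6})=o(w)$, its absolute value is at most $(\frac12+o(1))w$. The same bound holds for $\gamma_3,\dots,\gamma_d$. For the path itself, these coordinates are therefore at most $0.8w$ in absolute value. Also $\gamma_2'=1+o(1)$.

It follows that the path lies in $\Pi_{k'}$ throughout a time interval of length $2\ell(1-o(1))$. It meets $\Pi_{k'}^+$ only during an interval of length $2\ell(1+o(1))$. By \eqref{eq:reg}, the times it spends in $\Omega_{k'}\setminus E$ and in $\Omega_{k'}^+$ are both $2\ell\nu(1+o(1))$. Since $2\ell\nu\Lambda=G$, we always have $|Y|\le C$. Under the hypothesis of (iii),
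\begin{equation}\label{eq:Yexit}
Gy_j^--o(1)\le Y\le Gy_j^++o(1).
\end{equation}

\emph{Step 5: The terminal density.} By \eqref{eq:end} and Step 3, the good paths ending at target $k$ have $\bbP_a$-mass $\omega_k(0)+o(1)$. By \eqref{eq:Ysite}, the four sites contribute $1+o(1)$ to $Z(a)$. Thus $Z(a)\ge1-o(1)$, and on $\Omega_k^+$, for a site $k$ of node $i$,
\[
\frac{m(\cdot,1)}\mu=A_k\rho_k\int_{B_i^+}\frac{n\,m_0(a)}{Z(a)}\,da+o(1).
\]
This proves (ii), with $\pi_i$ the minimum of $1$ and the integral. Under the hypothesis of (iii), \eqref{eq:Yexit} gives $Z_i(y^-)-o(1)\le Z(a)\le Z_i(y^+)+o(1)$. It also gives $\omega_k(y^-)-o(1)\le\omega_k(0)e^Y\le\omega_k(y^+)+o(1)$ on good paths ending at $k$. Inserting these bounds into \eqref{eq:end} and using \eqref{eq:m0} proves (iii).

\emph{Step 6: The density at earlier times.} On good paths $e^Y/Z(a)\le C$. It remains to bound the density of $X_s$ in \eqref{eq:arc} when $(a,x)$ has density $Cm_0(a)1_{\Omega^+}(x)/I$.

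For $s\le\frac12$, a change of variables in $a$ gives the bound $C\|m_0\|_\infty|\Omega^+|/I\le Cr_0^{-d}$. For $s\ge\frac12$, a change of variables in $x$ gives
\[
\frac CI\,\sup_{x'}\operatorname{Prob}\big(x'-\sigma\mathsf B_s/s\in\Sigma^+\big).
\]
This is always at most $C/I\le Cn\mu$. If $s\le1-\tau$, the Gaussian has standard deviation at least $\sigma\sqrt\tau\ge p$, so the probability is at most $C\nu$. The bound then becomes $C\nu/I\le Cr_0^{-d}$. Since $1/\mu=o(\nu)$, this proves (i).
\end{proof}

\begin{theorem}\label{thm:sim}
Let $d\ge2$, let $f$ satisfy \eqref{eq:f}, and consider the instance built from a network with $n$ sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item Every least-squares $\delta$-fit $b$ with $\|b\|_\infty\le R$ gives a state $y$ such that $m(\cdot,1)/\mu=\cM(y,y)+o(1)$ uniformly. If $f(A/3)>R+1$, every alarm has an incoming edge that is not silent in this state.
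\item If this $b$ is a $\delta$-fit, then $b=-f(\cM(y,y))+o(1)$ uniformly. Moreover, $b=-y_j+o(1)$ on the cores of the sites of every node $j$ that is not an alarm.
\item If the network has a Boolean solution, the inverse problem has an exact solution with $\|b\|_\infty\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Localization of a fit.} Let $b$ be as in (a), with density $m$ and path law $\bbQ$. Put $\beta=h_0-b$, so that $|\beta|\le R+1$. Lemma~\ref{lem:resp} applies to $m'=m^{h_0}$. By monotonicity,
\[
F(m)(m'-m)\le F(m')(m'-m)\le F(m')m'.
\]
Hence \eqref{eq:KL} and \eqref{eq:small} give $\KL(\bbQ|\bbQ^{h_0})\le2\Lambda(R+1)+o(1)\le1/\tau$. We apply the entropy inequality $\bbQ(S)\log(1/\bbQ'(S))\le\KL(\bbQ|\bbQ')+\log2$ with $\bbQ'=\bbQ^{h_0}$. Together with Lemma~\ref{lem:resp}(i), it yields
\[
\bbQ(X_1\notin\Omega^+)\le C/(\tau U).
\]
Let $E$ be the union of $\{|\cG(b)-g|>\tau/4\}$ and $\{x\notin\Omega^+:m(x,1)>\tau^2\}$. By Markov's inequality, $|E|\le C\delta/\tau+C/(\tau^3U)\le\tau^{3d}$. By \eqref{eq:res} and \eqref{eq:approx},
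\begin{equation}\label{eq:beta}
|\beta-F(m(\cdot,1))|\le\tau/2\quad\text{outside }E.
\end{equation}
In particular, $|\beta|\le\tau$ outside $\Omega^+\cup E$.

\emph{Step 2: The running interaction is small.} Keep this $\beta$ fixed. By Lemma~\ref{lem:resp}(i), the compact map $W\mapsto F(m^{b+W})$ preserves the closed convex set of continuous $W$ with $0\le W\le f(M)$. By Schauder's theorem it has a fixed point, which gives a solution of \eqref{eq:mfg}. By uniqueness, the fixed point is $F(m)$. So $(\beta,F(m),E)$ is admissible, and the lemma applies to $m$ itself.

\emph{Step 3: Proof of (a) and (b).} Take $\pi_i$ from Lemma~\ref{lem:resp}(ii), and set $y_i=f(\pi_i)$. By \eqref{eq:beta}, the hypothesis of part (iii) holds with $y^\pm=y\pm o(1)$. Therefore $m(\cdot,1)/\mu=\cM(y,y)+o(1)$. Comparing with (ii) on a core gives $\pi_i=1/Z_i(y)+o(1)$, so $y$ is a state.

Suppose that all edges into an alarm are silent. Then $m(\cdot,1)/\mu\ge A/2-o(1)\ge A/3$ on the cores of its sites. These cores have larger measure than $E$, and $F(m(\cdot,1))\le R+1$ outside $E$ by \eqref{eq:beta}. Hence $f(A/3)\le R+1$. This proves (a), and (b) follows from \eqref{eq:res}.

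\emph{Step 4: Proof of (c).} Let $y^*$ be a Boolean solution. Let $\mathcal C$ be the set of continuous $W$ such that
\begin{itemize}
\item $0\le W\le f(M)$ and $W(\cdot,1)\le f(8)$;
\item $W(\cdot,1)\le\tau/2$ outside $\Omega^+$;
\item $|W(\cdot,1)-y^*_j|\le\eta$ on the cores of the sites of each node $j$ that is not an alarm.
\end{itemize}
This set is nonempty, closed, bounded and convex. For $W\in\mathcal C$ put $b=h-W(\cdot,1)$ and $\beta=h_0-b$. Then $(\beta,W,\emptyset)$ is admissible. Lemma~\ref{lem:resp}(iii) applies to $m=m^{b+W}$, with $y_j^\pm=y_j^*\pm1/(4G)$.

For both vectors $y^\pm$, an edge leaving $j$ is active if $y_j^*=f(1)$ and silent otherwise. So $1/Z_i(y^\pm)$ is within $3e^{-G\lambda}$ of $y_i^*/f(1)$, and it is at most $e^{-G\lambda}$ at alarms. By \eqref{eq:G}, $m(\cdot,1)/\mu\le1+o(1)$ near the sites, and $F(m)$ satisfies the third condition. Near the exits, $m(\cdot,1)/\mu\le4e^{1/2}+o(1)<8$. The remaining conditions follow from Lemma~\ref{lem:resp}(i).

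Thus $F(m)\in\mathcal C$, and Schauder's theorem gives $W$ with $W=F(m)$. By \eqref{eq:res}, the corresponding $b$ is an exact solution, and $\|b\|_\infty\le f(8)+o(1)\le1$.
\end{proof}

\subsection{Finding any solution is PPAD-complete}

\begin{theorem}\label{thm:ppad}
Let $d\ge2$, and let $f$ be bounded and satisfy \eqref{eq:f}.
\begin{enumerate}[label=(\roman*)]
\item Every instance has an exact solution. There is $c_f>0$ such that tabulating some $\delta$-fit to accuracy $c_f$ is PPAD-hard.
\item Suppose also that $f$ is globally Lipschitz and computable in polynomial time, as is $z^2/(1+z^2)$. Then this problem is PPAD-complete. In contrast, if $b$ is a trigonometric polynomial obeying the size bounds of Section~\ref{sec:model}, then $\cG(b)$ can be tabulated to accuracy $1/N$ in polynomial time.
\end{enumerate}
\end{theorem}

\noindent\emph{Remark.} No bound is imposed on the fit, and it need not be close to an obstacle that generated the data. This is the task posed in \cite{RST}. Unless every PPAD problem is solvable in polynomial time, no iteration with polynomial cost per step completes it in polynomially many steps on all instances. There is no conflict with the convergence theorem of \cite{RST}, whose bound on $T$ depends on the data.

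\begin{proof}
Existence was shown in Section~\ref{sec:paths}. The algorithms for (ii) are in Appendix~\ref{app:alg}. For hardness we reduce from \ref{C1}, with $A=1$, $R=\sup f+1$ and no alarms. By \eqref{eq:res}, every $\delta$-fit of the constructed instance has $\|b\|_\infty\le R$.

Take $c_f=\lambda/4$. By Theorem~\ref{thm:sim}(b), the table provides numbers $\hat y_j$ within $\lambda/2$ of a state $y$. Give node $j$ the value $0$ if $\hat y_j\le\lambda$, the value $1$ if $\hat y_j\ge7\lambda$, and $\bot$ otherwise. All edges leaving a node of value $0$ are silent, and all edges leaving a node of value $1$ are active. By \eqref{eq:logic}, a node with an active incoming edge has value $0$, and a node with only silent incoming edges has value $1$. So a node with two incoming edges is a NOR gate, and a node with one is a NOT gate.

For a PURIFY gate with input $j$, connect $j$ to one new node by a low edge and to another by a high edge. Follow each new node by a NOT gate. If $y_j\ge4\lambda$ the low edge is active, and if $y_j\le4\lambda$ the high edge is silent. So at least one output lies in $\{0,1\}$. If $j$ has value $0$ or $1$, both outputs have that value.

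To respect the bound on out-degrees, attach to each variable a chain of copies, each obtained from the previous one by two NOT gates. Let each copy feed a single gate. A copy equals the variable whenever the variable is not $\bot$, so the original variables satisfy all gates of the circuit.
\end{proof}

\subsection{Reconstruction under an a priori bound is NP-hard}

\begin{theorem}\label{thm:np}
Let $d\ge2$, let $f$ be unbounded and satisfy \eqref{eq:f}, and fix $R\ge1$. Call an instance \emph{realizable} if it has an exact solution with $\|b\|_\infty\le1$. There is $c_f>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to distinguish realizable instances from instances that have no least-squares $\delta$-fit with $\|b\|_\infty\le R$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm tabulates to accuracy $c_f$ a $\delta$-fit with $\|b\|_\infty\le R$ on all realizable instances.
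\item Fix $\kappa>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm exists even for the realizable instances in which any two $\delta$-fits of norm at most $R$ differ by at most $\kappa$ in $L^\infty$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remark.} For $f(z)=z^2$ the scale $\mu$ can be removed from the cost. The pair $(\mu u(x,\mu t),m(x,\mu t))$ solves \eqref{eq:mfg} with $F(m)=m^2$, diffusion $\mu\eps$, horizon $T/\mu$ and obstacle $\mu^2b$. So the theorem holds for the fixed cost $m^2$, with the bound $\mu^2$ on the true obstacle given in the input, and with $R$, $c_f$ and $\kappa$ measured relative to that bound.

\begin{proof}
Take a formula as in \ref{C2}. Create one node for each literal, and join each pair of opposite literals by low edges in both directions. Create one alarm for each clause, with a high edge from each of its literals. The degree bounds hold. Choose $A$ with $f(A/3)>R+1$.

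A satisfying assignment gives a Boolean solution, equal to $f(1)$ at the true literals and at any isolated nodes. The instance is then realizable by Theorem~\ref{thm:sim}(c).

Conversely, let $y$ be the state of a least-squares $\delta$-fit with $\|b\|_\infty\le R$. By Theorem~\ref{thm:sim}(a), every clause contains a literal $j$ with $y_j>4\lambda$. For any such literal and its negation $\bar j$, two applications of \eqref{eq:logic} give
\begin{equation}\label{eq:lit}
y_{\bar j}\le\eta,\qquad y_j\ge f(1)-\eta .
\end{equation}
The literals with $y_j>4\lambda$ are therefore consistent and satisfy every clause. This proves (i).

For a $\delta$-fit, Theorem~\ref{thm:sim}(b) and \eqref{eq:lit} let us read these literals from a table of accuracy $c_f=\lambda/4$. Running the algorithm for its polynomial time bound and checking the resulting assignment would decide satisfiability. This proves (ii).

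Finally, suppose that the formula has exactly one satisfying assignment, with Boolean solution $y^*$. Every variable must then have a literal with $y_j>4\lambda$, since otherwise its value would be free. So $|y_j-y_j^*|\le\eta$ at all literal nodes. The function $\cM(y,y)$ depends only on these coordinates, and each of its coefficients is within a factor $e^{2G\eta}$ of its value at $y^*$. The coefficients are at most $4A$, and $G\eta\to0$ as $G\to\infty$. Choose $G$ large, and then $n$ large. By Theorem~\ref{thm:sim}(b), every $\delta$-fit of norm at most $R$ is within $\kappa/2$ of $-f(\cM(y^*,y^*))$. Now (iii) follows from \ref{C2}.
\end{proof}

\section{Conclusion and discussions}

Monotonicity of the interaction cost makes the forward MFG convex, but it does not make the inverse problem with terminal data tractable. In dimension $d\ge2$, and under the stated complexity assumptions, an efficiency guarantee for policy iteration, least squares or any other method needs further restrictions on the instance. A horizon that is short relative to the data is one such restriction. Theorem~\ref{thm:np}(iii) shows that identifiability up to a small fixed error is not enough.

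These are worst-case results. The hard instances have highly oscillatory terminal costs, concentrated initial densities and small $\eps T$, and the polynomial exponents are very large. They say nothing against the good performance observed in \cite{RST} on slowly varying data.

Several cases remain open. The construction uses two space dimensions and a cost that is superlinear at zero. For $F(m)=m^2$ it needs the a priori bound on $b$. It does not treat the measurement $u(x,0)$, or large $T$ with all the other data held fixed.

\appendix

\section{Occupation time estimates}

\begin{lemma}\label{lem:reg}
Take the parameters of Section~\ref{sec:constr}, with $n$ large, and let $|E|\le\tau^{3d}$. For all $x$ and $s$, the $\bbW$-probability that \eqref{eq:reg} fails, given $X_s=x$, is at most $e^{-2/\tau}$.
\end{lemma}

\begin{proof}
Given $X_s=x$, the future and the reversed past are Brownian motions started at $x$. It therefore suffices to treat one Brownian motion and intervals $[0,t]$, with $\tau/2$ in place of $\tau$.

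Let $\Theta(x_1)$ be $p$-periodic with $\Theta''=1_\Sigma-\nu$, $|\Theta'|\le p$ and $|\Theta|\le p^2$. It\^o's formula, which is valid for $C^{1,1}$ functions of one variable, gives
\[
\frac{\sigma^2}2\int_0^t(1_\Sigma(X_r)-\nu)\,dr=\Theta(X_t)-\Theta(X_0)-\mathsf M_t ,
\]
where $\mathsf M$ is a martingale with quadratic variation at most $\sigma^2p^2$. By the exponential martingale inequality, the absolute value of the integral exceeds $\tau/2$ for some $t\le1$ with probability at most $2e^{-c\tau^2\sigma^2/p^2}=2e^{-c\sigma^2/\tau^2}$. The same holds for $\Sigma^+$.

From any starting point,
\[
\operatorname{Prob}(X_t\in E)\le\min\{1,C|E|(\sigma^2t)^{-d/2}\}\le C|E|^{1/d}(\sigma^2t)^{-1/2}.
\]
So the expected occupation time of $E$ is at most $\theta=C\tau^3/\sigma$. Khasminskii's lemma \cite[Lemma B.1.2]{Sim} then bounds the expectation of $\exp(\frac1{2\theta}\int_0^11_E(X_t)\,dt)$ by $2$. Hence the occupation time exceeds $\tau/2$ with probability at most $2e^{-c\sigma/\tau^2}$. Since $\sigma^2/\tau\to\infty$, the lemma follows.
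\end{proof}

\section{Algorithms for bounded interaction costs}\label{app:alg}

We complete the proof of Theorem~\ref{thm:ppad}(ii). The instance is now arbitrary, and $P$ denotes quantities of size $N^{O(1)}$. All potentials below satisfy $\|V\|_\infty\le P$.

\subsection{Polynomial bounds for the linear problem}

\emph{Regularity.} The logarithm of the transition density $p_t(x)$ on the torus has first derivatives in $(x,t)$ bounded by $P/t^2$ for $t\le1$. The same is therefore true of $\log(p_t*v)$ for every positive $v$. By the Feynman--Kac formula,
\[
\log\phi(\cdot,s)=\log\big(p_{s'-s}*\phi(\cdot,s')\big)+O(P(s'-s)),\qquad s<s'.
\]
Take two space-time points at a small distance $r$, and put $t=r^{1/3}$. If both times are at most $1-t$, choose $s'$ to be the later time plus $t$. The two values of $\log\phi$ then differ by at most $P(t+r/t^2)$.

Otherwise choose $s'=1$. If $\log v$ is H\"older with exponent $\varsigma\le1$ and constant $P$, Gaussian moment bounds give $|\log(p_t*v)-\log v|\le Pt^{\varsigma/2}$. In both cases we find that $\log\phi$ is H\"older with exponent $1/6$ and constant $P$. The same argument gives the exponent $1/36$ for $\log\psi$.

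Since $m^V$ has mass one, it follows that $m^V\le P$, and that $m^V$ is H\"older with exponent $1/36$ and constant $P$. These bounds use only the supremum of $|V|$. By Pinsker's inequality and interpolation, there is $\varsigma_d>0$ such that
\begin{equation}\label{eq:interp}
\|m^V-m^{V'}\|_\infty\le P\,\KL(\bbQ^V|\bbQ^{V'})^{\varsigma_d}.
\end{equation}
Also, \eqref{eq:Q} gives $|\log m^V-\log m^{V'}|\le2\Lambda\|V-V'\|_\infty$. So $V\mapsto m^V$ is $P$-Lipschitz.

\emph{Evaluation.} Suppose that $V$ is also $P$-Lipschitz and computable in polynomial time. Each value of $\phi$ or $\psi$ is the Brownian expectation of a functional lying between $e^{-P}$ and $e^P$. Replace its time integral by a Riemann sum with step $t$. Outside an event of probability $Ct^{-1}e^{-c/(\sigma^2\sqrt t)}$, the path oscillates by at most $t^{1/4}$ in each step. A sufficiently small inverse-polynomial $t$ therefore gives any prescribed inverse-polynomial relative error.

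The resulting integral has at most $1/t$ space variables. The logarithm of its positive integrand is H\"older in each of them, with polynomial constant. A polynomially fine spatial Riemann sum again has small relative error. This sum is a product of polynomially many positive matrices of polynomial size, with entries between $e^{-P}$ and $e^P$. Hence $m^V$ is computable to any inverse-polynomial accuracy in polynomial time.

\subsection{The forward problem}

We use entropic mirror descent \cite{BT}. Fix an integer $\bar f\ge\sup f$ and a small $\theta>0$. Let $m^*$ be the equilibrium density for $b$, with path law $\bbQ^*$. Start from $W_0=0$. Given $W_j$, put $m_j=m^{b+W_j}$ and $\bbQ_j=\bbQ^{b+W_j}$. Compute a multilinear grid function $\tilde F_j$ with values in $[0,\bar f]$ that is within $\theta$ of $F(m_j)$, and set
\[
W_{j+1}=(1-\theta)W_j+\theta\tilde F_j .
\]
Each step takes time polynomial in $N$ and $1/\theta$.

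Let $D_j=\KL(\bbQ^*|\bbQ_j)$ and $\Xi=-\theta\Lambda\int_0^1(\tilde F_j-W_j)(X_s,s)\,ds$. The density of $\bbQ_{j+1}$ with respect to $\bbQ_j$ is $e^\Xi$, normalized conditionally on $X_0$. Hoeffding's lemma gives
\[
D_{j+1}\le D_j+\theta\Lambda\iint(\tilde F_j-W_j)(m^*-m_j)+P\theta^2 .
\]
Write $\tilde F_j-W_j=[\tilde F_j-F(m_j)]+[F(m_j)-F(m^*)]+[F(m^*)-W_j]$. The first bracket contributes at most $2\Lambda\theta^2$. The second contributes at most $0$, by monotonicity. The third contributes at most $-\theta D_j$, by \eqref{eq:KL}.

Thus $D_{j+1}\le(1-\theta)D_j+P\theta^2$ and $D_0\le P$, with $P$ independent of $\theta$. After $\lceil\theta^{-2}\rceil$ steps, $D_j\le P\theta$. By \eqref{eq:interp} and \eqref{eq:res}, an inverse-polynomial $\theta$ gives $\cG(b)$ to accuracy $1/N$.

\subsection{Membership of the inverse problem in PPAD}

Identify a vector of values in $[0,\bar f]$ on a space-time grid with its multilinear interpolant $W$. Map it to the grid values of $F(m^{b+W})$, where $b=h-W(\cdot,1)$. This map satisfies \ref{C3}.

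The H\"older bound on $m^{b+W}$ does not depend on the grid. So, on a grid of size polynomial in $N$ and $1/\theta$, an approximate fixed point satisfies $\|W-F(m^{b+W})\|_\infty\le\theta$. If $\bbQ^*$ is the equilibrium law for this $b$, then \eqref{eq:KL} and monotonicity give $\KL(\bbQ^*|\bbQ^{b+W})\le2\Lambda\theta$. By \eqref{eq:interp} and \eqref{eq:res}, $b$ is a $\delta$-fit for a sufficiently small inverse-polynomial $\theta$. \qed

\end{document}
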